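# Cuts Instead of Paths: A Short Proof of the Height Comparison for Log-Linear and Metropolis Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a potential game, Log-Linear Learning (LLL) and Metropolis Learning (ML) have the same stationary distribution, so stochastic stability cannot separate them. Jaleel and Shamma compared the two rules through their cycle decompositions. They proved that the mixing and exit heights of a common cycle are at least as large under LLL as under ML. Their argument rests on the theory of communication altitudes of Trouvé and Catoni. We prove the theorem directly from the decomposition algorithm, using no outside result. One short induction expresses both heights through the heaviest edge leaving a set, and the theorem follows by comparing edge weights. We also prove the extension to arbitrary sets of action profiles. Finally, the same formulas show that the two rules have the same cycles and that the inequalities are always equalities.

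## I. Introduction

Learning rules with a small amount of noise can select among the equilibria of a game [2], [3]. In a potential game, log-linear learning selects the maximizers of the potential. This is a property of the stationary distribution, and it leaves open how long the players are trapped elsewhere. The standard tool for that question is the decomposition of the state space into cycles [4], [5], [6]. As the noise $T$ vanishes, the time to leave a cycle is governed by $e^{H_e/T}$ and the time to explore it by $e^{H_m/T}$. The exponents $H_e$ and $H_m$ are its exit height and mixing height.

Jaleel and Shamma [1] used these parameters to compare Log-Linear Learning (LLL) with Metropolis Learning (ML). Their main comparison [1, Thms. VII.3 and VII.4] states that a set $\Pi$ that is a cycle under both rules satisfies

$$H_m^{\rm LLL}(\Pi)\ge H_m^{\rm ML}(\Pi),\qquad H_e^{\rm LLL}(\Pi)\ge H_e^{\rm ML}(\Pi).$$

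They also extend the second inequality to arbitrary sets. This is the result that we reprove. Their first order results, on the time to reach a Nash equilibrium, are independent of it and are not treated here.

The proof in [1] works with the communication altitude, which is defined by an optimization over paths. It imports three results: a relation between the altitude and the heights of a cycle [5], the identification of the altitude between two states with that of the smallest cycle containing them [5, Prop. 2.16], and a variational formula for the exit height [6, Prop. 4.15]. It also computes the mixing height under ML separately.

The closest direct treatment that we know is by Cirillo, Nardi and Sohier [7, Thm. 4.11]. They compute both heights by induction along the decomposition algorithm. Their induction hypothesis has four parts, and they distinguish two kinds of singletons from larger cycles. The argument is specific to Metropolis chains, so it does not cover LLL.

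We also use induction along the algorithm, but we track the weight of the heaviest edge leaving each block. Blocks that merge share this weight, which then cancels from the update rule. No altitudes or case distinctions are needed, and one computation serves both rules and both heights.

Several ingredients are known. The edge weight is the one inside Trouvé's altitude, and our height formulas are cut versions of the identities quoted in [1] from [5], [6]. What we offer is their short derivation. Its key inequality is familiar from Borůvka's spanning tree algorithm; see [9], [10] for related constructions in reversible chains. Our proof of equality uses a detour through a best response, a device from Auletta et al. [11, proof of Lemma 3.3]. The equality is in line with earlier results on the low temperature equivalence of the Gibbs sampler and the Metropolis algorithm [12], [13].

*Contributions*

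- We prove the comparison of mixing and exit heights from the definitions. The whole argument is Lemma IV.1 and the inequality (8).
- We prove the extension to arbitrary sets directly in terms of expected exit times.
- We show that LLL and ML have the same cycles and the same heights in every finite potential game.

## II. Background

### A. Markov Chains

Let $S$ be a finite set with at least two states. A Markov chain on $S$ with transition matrix $P$ is *reversible* with respect to a distribution $\pi$ if $\pi(x)P(x,y)$ is symmetric in $x$ and $y$. We write $\tau_{\partial D}$ for the first time the chain is outside $D\subsetneq S$, and $\mathbb E_x$ for expectation when it starts at $x$.

A *cost function* assigns $V(x,y)\in[0,\infty]$ to each ordered pair of distinct states. It is *weakly reversible* with potential $\phi:S\to\mathbb R$ if

$$w(x,y):=\phi(x)-V(x,y)\tag{1}$$

is symmetric. In that case, pairs of finite cost form the *edges* of an undirected graph, and we call $w(x,y)$ the *weight* of an edge. Other pairs have $w=-\infty$. The cost function is *irreducible* if this graph is connected.

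### B. Game Theory

There are $n$ players with finite action sets $A_i$ and utilities $U_i$. The state space is the set of action profiles $S=A_1\times\dots\times A_n$. Throughout, the game has a potential $\phi$, meaning that

$$U_i(x)-U_i(y)=\phi(x)-\phi(y)$$

whenever $x$ and $y$ differ only in the action of player $i$. Ties in the potential are allowed.

## III. Stochastic Learning Dynamics

Under both rules, one uniformly chosen player revises at each step. Let $x\ne y$ differ only in the action of player $i$. Let $z=(\alpha^*,x_{-i})$, where $\alpha^*$ is a best response to the actions $x_{-i}$ of the others. Then $\phi(z)\ge\max\{\phi(x),\phi(y)\}$. Transitions that change several actions have probability zero and infinite cost.

### A. Log-Linear Learning (LLL)

The revising player picks each action with probability proportional to $e^{U_i/T}$. Thus

$$P_T^{\rm LLL}(x,y)=\frac{e^{-V^{\rm LLL}(x,y)/T}}{nZ_i(x_{-i})},\qquad V^{\rm LLL}(x,y)=\phi(z)-\phi(y),\tag{2}$$

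where $Z_i(x_{-i})=\sum_{\alpha\in A_i}e^{(\phi(\alpha,x_{-i})-\phi(z))/T}$ lies in $[1,|A_i|]$.

### B. Metropolis Learning (ML)

The revising player draws an action uniformly and accepts it with probability $\min\{1,e^{-\ell/T}\}$, where $\ell$ is the resulting loss of utility. Thus

$$P_T^{\rm ML}(x,y)=\frac{e^{-V^{\rm ML}(x,y)/T}}{n|A_i|},\qquad V^{\rm ML}(x,y)=\max\{\phi(x)-\phi(y),0\}.\tag{3}$$

## IV. Cycle Decomposition

In this section, $V$ is any irreducible cost function that is weakly reversible with potential $\phi$.

### A. Cycle Decomposition Algorithm

We recall the algorithm of [5], which is Algorithm 1 in [1]. It builds partitions $E^k$ of $S$, together with costs $V^k$ between distinct blocks. Initially, $E^0$ consists of the singletons and $V^0=V$. The following steps are repeated while $E^k\neq\{S\}$.

1. For distinct $B,B'\in E^k$, set
$$H_e^k(B)=\min_{B''\ne B}V^k(B,B''),\qquad V_*^k(B,B')=V^k(B,B')-H_e^k(B).$$
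2. Draw an arrow $B\to B'$ whenever $V_*^k(B,B')=0$.
3. Merge each strongly connected component that no arrow leaves into one block. Keep all other blocks. The result is $E^{k+1}$.
4. For distinct $\Pi,\Pi'\in E^{k+1}$, with $B$ and $B'$ ranging over $E^k$, set
$$V^{k+1}(\Pi,\Pi')=\max_{B\subseteq\Pi}H_e^k(B)+\min_{B\subseteq\Pi,\;B'\subseteq\Pi'}V_*^k(B,B').\tag{4}$$

The cost between two blocks is finite exactly when an edge joins them. Hence every block emits an arrow, some blocks merge in every round, and the algorithm stops.

The *cycles* are the blocks of all the partitions $E^k$. The *exit height* of a cycle $\Pi\ne S$ is

$$H_e(\Pi)=\max\{H_e^k(\Pi):\Pi\in E^k\},$$

and $H_e(S)=\infty$. For $|\Pi|>1$, let $\mathcal M(\Pi)$ be the set of maximal cycles properly contained in $\Pi$. Since the partitions are nested, these are the blocks that were merged to form $\Pi$. The *mixing height* is

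$$H_m(\Pi)=\max\{H_e(B):B\in\mathcal M(\Pi)\},$$

and it is zero for a singleton.

### B. Heights from Cuts

For sets of states, let $\phi(D)=\max_{x\in D}\phi(x)$ and $w(D,D')=\max_{x\in D,\,y\in D'}w(x,y)$. The *cut weight* of a nonempty set $D$ is the weight of the heaviest edge leaving it:

$$c(D)=w(D,S\setminus D),\qquad c(S)=-\infty.$$

It is finite for $D\neq S$. We call a set *connected at level $\lambda$* if the edges inside it of weight at least $\lambda$ connect it.

**Lemma IV.1.** *Every cycle $\Pi$ satisfies*

$$H_e(\Pi)=\phi(\Pi)-c(\Pi).\tag{5}$$

*If $|\Pi|>1$, then*

$$H_m(\Pi)=\phi(\Pi)-\min_{\emptyset\ne D\subsetneq\Pi}c(D),\tag{6}$$

*and every member of $\mathcal M(\Pi)$ attains the minimum.*

*Proof.* We show by induction on $k$ that the blocks of $E^k$ satisfy

- (a) $V^k(B,B')=\phi(B)-w(B,B')$ for $B\ne B'$;
- (b) $B$ is connected at level $c(B)$.

Both hold for $k=0$. Assume them for $E^k\ne\{S\}$. By (a),

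$$H_e^k(B)=\phi(B)-c(B),\qquad V_*^k(B,B')=c(B)-w(B,B').\tag{7}$$

Along an arrow $B\to B'$ we therefore have

$$c(B)=w(B,B')=w(B',B)\le c(B').$$

So $c$ is constant on strongly connected components, and the blocks of $E^k$ inside a given $\Pi\in E^{k+1}$ share one cut weight $\lambda$. Substituting (7) into (4) gives

$$V^{k+1}(\Pi,\Pi')=\big(\phi(\Pi)-\lambda\big)+\big(\lambda-w(\Pi,\Pi')\big),$$

which is (a) for $k+1$.

The blocks inside $\Pi$ are connected at level $\lambda$, and each arrow between them supplies an edge of weight $\lambda$. Hence $\Pi$ is connected at level $\lambda$. An edge leaving $\Pi$ leaves one of these blocks, so $c(\Pi)\le\lambda$. This gives (b) and completes the induction.

Formula (5) follows from (7), and holds by convention for $\Pi=S$. If $\Pi$ is formed by a merge, (7) also gives $H_m(\Pi)=\phi(\Pi)-\lambda$. Since $\Pi$ is connected at level $\lambda$, every nonempty $D\subsetneq\Pi$ has $c(D)\ge\lambda$, with equality for the merged blocks. This proves (6). ∎

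## V. Cycle Decomposition for ML and LLL

Under either rule, the edges join the profiles that differ in one action, so the costs are irreducible. By (1)–(3) and $\phi(z)\ge\max\{\phi(x),\phi(y)\}$, their weights satisfy

$$w^{\rm LLL}(x,y)=\phi(x)+\phi(y)-\phi(z)\;\le\;\min\{\phi(x),\phi(y)\}=w^{\rm ML}(x,y).\tag{8}$$

Both weights are symmetric, because $\phi(z)$ depends only on $i$ and $x_{-i}=y_{-i}$. Thus Lemma IV.1 applies to both rules, with the same potential.

## VI. Comparative Analysis of ML and LLL

### A. Mixing and Exit Heights

**Theorem VI.1** (Jaleel and Shamma). *If $\Pi$ is a cycle under both LLL and ML, then*

$$H_m^{\rm LLL}(\Pi)\ge H_m^{\rm ML}(\Pi)\qquad\text{and}\qquad H_e^{\rm LLL}(\Pi)\ge H_e^{\rm ML}(\Pi).$$

*Proof.* By (8), $c^{\rm LLL}(D)\le c^{\rm ML}(D)$ for every nonempty $D$. Apply (5) and (6). For a singleton, both mixing heights are zero. ∎

This completes the proof of the main comparison. The game enters only through (8), so the argument compares any two irreducible costs $V\ge V'$ that are weakly reversible with the same potential. The next two subsections extend and sharpen the theorem.

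### B. Exit from an Arbitrary Set

The algorithm assigns heights only to cycles. For any nonempty $D\subsetneq S$, we take the exit height to be the exponential rate of the largest expected exit time:

$$H_e(D)=\lim_{T\to0}T\ln\max_{x\in D}\mathbb E_x\tau_{\partial D}.$$

We compute it by the standard method of summing the stationary flow across level sets (see, e.g., [14], [15]).

**Theorem VI.2.** *Under either rule the limit exists, and*

$$H_e(D)=\max_{\emptyset\ne F\subseteq D}\big(\phi(F)-c(F)\big).\tag{9}$$

*For a cycle, it agrees with the exit height of Section IV. Moreover, $H_e^{\rm LLL}(D)\ge H_e^{\rm ML}(D)$ for every nonempty $D\subsetneq S$.*

*Proof.* Put $\mu(x)=e^{\phi(x)/T}$ and $Q(x,y)=\mu(x)P_T(x,y)$. By (2) and (3), on each edge $Q(x,y)$ equals $e^{w(x,y)/T}$ times a symmetric factor in $[1/(n|A_i|),1]$. Thus $Q$ is symmetric, and for nonempty $F\subseteq D$ the ratio

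$$r(F)=\frac{\sum_{x\in F}\mu(x)}{\sum_{x\in F,\,y\notin F}Q(x,y)}$$

satisfies $T\ln r(F)\to\phi(F)-c(F)$.

Let $u(x)=\mathbb E_x\tau_{\partial D}$, which is finite and vanishes outside $D$. Conditioning on the first step gives $\sum_yP_T(x,y)(u(x)-u(y))=1$ for $x\in D$. Multiply by $\mu(x)$ and sum over $x\in F$. The terms with $y\in F$ cancel by symmetry, leaving

$$\sum_{x\in F,\,y\notin F}Q(x,y)\big(u(x)-u(y)\big)=\sum_{x\in F}\mu(x).$$

So $r(F)$ is a weighted average of the drops of $u$ along the edges leaving $F$. In particular, $r(F)\le\max u$.

If $s<t$ are consecutive values of $u$, take $F=\{u\ge t\}\subseteq D$. Every drop is then at least $t-s$, so $t-s\le r(F)$. There are at most $|D|$ such gaps between $0$ and $\max u$. Therefore

$$\max_F r(F)\le\max u\le|D|\max_F r(F),$$

and (9) follows.

If $D$ is a cycle, property (b) in the proof of Lemma IV.1 gives $c(F)\ge c(D)$. The maximum in (9) is then attained at $F=D$, which recovers (5). The last assertion follows from (9) and $c^{\rm LLL}\le c^{\rm ML}$. ∎

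In [1], the exit height of a general set is written as

$$\min_{x\in D}\max_{y\notin D}\big(\phi(x)-A_c(x,y)\big),$$

where $A_c(x,y)$ is the maximum, over paths from $x$ to $y$, of the smallest weight on the path. This expression is nonincreasing in $w$, so (8) proves the inequality in that form too. We used exit times because, with the extrema in this order, the expression can differ from $H_e$. For one player with potentials $0,1,2$, the two best actions form a cycle with $H_e=2$, while the expression equals $1$.

### C. Equality of the Two Decompositions

The inequality (8) can be strict. However, the heaviest edge across a cut has the same weight under both rules.

**Proposition VI.1.** *For every nonempty $D\subseteq S$, $c^{\rm LLL}(D)=c^{\rm ML}(D)$.*

*Proof.* Take an edge with $x\in D$ and $y\notin D$, and let $z$ be as in Section III. If $z\notin D$, the edge $(x,z)$ leaves $D$ and has $w^{\rm LLL}(x,z)=\phi(x)$. If $z\in D$, the edge $(z,y)$ leaves $D$ and has $w^{\rm LLL}(z,y)=\phi(y)$. In both cases $c^{\rm LLL}(D)\ge w^{\rm ML}(x,y)$. Hence $c^{\rm LLL}(D)\ge c^{\rm ML}(D)$, and (8) gives the reverse inequality. ∎

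Cut weights also determine which sets are cycles. The next statement is a cut version of the known description of cycles by energy levels [7], [8].

**Proposition VI.2.** *In the setting of Section IV, a nonempty set $\Pi$ is a cycle if and only if $c(D)>c(\Pi)$ for every nonempty $D\subsetneq\Pi$.*

*Proof.* The claim is trivial for singletons. Suppose $\Pi$ was formed by merging blocks of cut weight $\lambda$. An edge of weight $\lambda$ leaving $\Pi$ would give an arrow leaving the merged component, so $c(\Pi)<\lambda$. By Lemma IV.1, $c(D)\ge\lambda$ for every nonempty $D\subsetneq\Pi$.

Now suppose $\Pi$ is not a cycle, and let $\Pi'$ be the smallest cycle containing it. Choose $B\in\mathcal M(\Pi')$ that meets $\Pi$. Since $\Pi\subsetneq\Pi'$, Lemma IV.1 gives $c(B)\le c(\Pi)$. By the minimality of $\Pi'$, the set $D=B\cap\Pi$ is a proper subset of $\Pi$. An edge leaving $D$ leaves $B$ or $\Pi$, so $c(D)\le c(\Pi)$. ∎

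**Theorem VI.3.** *In every finite potential game, LLL and ML have the same cycles. Each cycle has the same mixing height under both rules, and each nonempty set has the same exit height.*

*Proof.* By Proposition VI.2 and formulas (5), (6) and (9), all of these are determined by $\phi$ and $c$. Apply Proposition VI.1. ∎

This theorem uses the product structure of the game, which makes $z$ available from both $x$ and $y$. It therefore does not conflict with the strict inequality in the example of [1, Sec. VI-A], whose chain is not derived from a game. When every player has two actions, $z\in\{x,y\}$ and the costs (2) and (3) coincide. The differences reported for such a game in [1, Sec. VIII] therefore cannot arise from these costs.

Heights describe exponential rates only, and they do not order the exit times themselves. For one player with potentials $0$ and $1$, the expected time to leave the better action is $1+e^{1/T}$ under LLL and $2e^{1/T}$ under ML.

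## VII. Conclusions

For a weakly reversible chain, the cycle decomposition algorithm merges only blocks of equal cut weight. This fact gives formulas for the exit and mixing heights, and it reduces the comparison theorem of Jaleel and Shamma to the edgewise inequality (8). The formulas also show that LLL and ML have identical cycles and heights in every finite potential game. Separating the two rules requires finer quantities, such as the prefactors of exit times or the routes taken between cycles.

## References

[1] H. Jaleel and J. S. Shamma, "Path to stochastic stability: Comparative analysis of stochastic learning dynamics in games," arXiv:1804.02693, 2018.

[2] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, pp. 387–424, 1993.

[3] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.

[4] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

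[5] A. Trouvé, "Cycle decompositions and simulated annealing," *SIAM Journal on Control and Optimization*, vol. 34, pp. 966–986, 1996.

[6] O. Catoni, "Simulated annealing algorithms and Markov chains with rare transitions," *Séminaire de Probabilités*, vol. 33, pp. 69–119, 1999.

[7] E. N. M. Cirillo, F. R. Nardi, and J. Sohier, "A comparison between different cycle decompositions for Metropolis dynamics," arXiv:1401.3522, 2014.

[8] E. N. M. Cirillo, F. R. Nardi, and J. Sohier, "Metastability for general dynamics with rare transitions: Escape time and critical configurations," arXiv:1412.7923, 2014.

[9] M. K. Cameron, "Computing the asymptotic spectrum for networks representing energy landscapes using the minimal spanning tree," arXiv:1402.2869, 2014.

[10] N. Berglund and S. Dutercq, "The Eyring–Kramers law for Markovian jump processes with symmetries," arXiv:1312.0835, 2013.

[11] V. Auletta, D. Ferraioli, F. Pasquale, P. Penna, and G. Persiano, "Convergence to equilibrium of logit dynamics for strategic games," arXiv:1212.1884, 2012.

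[12] T.-S. Chiang and Y. Chow, "A comparison of simulated annealing of Gibbs sampler and Metropolis algorithms," in *Stochastic Models, Statistical Methods, and Algorithms in Image Analysis*, Lecture Notes in Statistics 74. Springer, 1992, pp. 117–124.

[13] S. Ingrassia, "On the rate of convergence of the Metropolis algorithm and Gibbs sampler by geometric bounds," *Annals of Applied Probability*, vol. 4, pp. 347–389, 1994.

[14] L. Lovász and R. Kannan, "Faster mixing via average conductance," in *Proc. 31st ACM Symposium on Theory of Computing*, 1999.

[15] L. Addario-Berry and M. I. Roberts, "Mixing time bounds via bottleneck sequences," arXiv:1610.07874, 2016.
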